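\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bW}{\bm{W}}
\newcommand{\hW}{\hat{\bm{W}}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bA}{\bm{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pm}{\tilde{\mathbb{P}}_m}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\rn}{\rho_{[n]}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

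\title{A Short Primal Proof of Distributionally Robust\\
Skeleton Recovery for Discrete Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Li and Ziebart that distributionally robust regression recovers the skeleton of a discrete Bayesian network. We prove it from one application of Hoeffding's inequality and one comparison of objective values: moving the weight of the non-neighbors onto the neighbors, by population regression, saves more penalty than it adds risk under any distribution in the ambiguity set. No dual witness, worst-case distribution or finite-sample incoherence is needed, and Wasserstein and Kullback--Leibler balls are handled together. The sample size is quadratic rather than cubic in the degree. The original hypothesis on the Lagrange multiplier turns out to be degenerate, so we prove, by the same argument, both the original statement and a non-degenerate version in which the multiplier is a tuning parameter.
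\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution through a directed acyclic graph, and its skeleton is that graph with the directions erased. Knowing the skeleton greatly narrows the search for the full structure. For categorical variables, \citet{barik} estimate it by encoding every variable as a vector and regressing each node on the others with a group penalty.

\citet{li} bring distributionally robust optimization (DRO) to this problem. They replace the empirical risk by the largest risk over a Wasserstein or Kullback--Leibler (KL) ball around the empirical distribution. Their main result, Theorem~9, states that the Wasserstein estimator is unique and finds the exact skeleton with high probability, and their Theorem~10 is the KL analogue. The proof is a primal-dual witness construction. It writes optimality conditions at a worst-case distribution and solves them for a dual variable, so it needs mutual incoherence for every distribution in the ball. That is the longest step, a four-term perturbation analysis of a product involving an inverse matrix. Uniqueness takes a separate duality argument, and each of the two balls takes its own external bound on the robust risk.

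In this paper, we remove all of these steps. The starting point is that an inequality between two \emph{values} of the risk survives a supremum over distributions. We use one fixed linear projection $\Pi$, which replaces each non-neighbor by its population regression on the neighbors. If a weight matrix has total weight $t$ on non-neighbors, incoherence says that $\Pi$ lowers its penalty by at least $\alpha\lambda t$. Near the best correctly supported matrix, orthogonality of regression residuals shows that $\Pi$ raises each risk by at most $\alpha\lambda t/2$. That matrix is therefore a strict local minimizer of a convex function, which gives its optimality and uniqueness at once. For graphs of degree $d$, the factor $\rmax^7d^3$ in the sample size of \citet{li} improves to $\rmax^2d^2$, where $\rmax+1$ is the largest number of categories.

\subsection{Related Work}

The primal-dual witness method is due to \citet{wainwright}. \citet{ravikumar} combine it with a transfer of incoherence from the population to the sample, and both \citet{barik} and \citet{li} follow this plan. \citet{lee} give a general version for twice differentiable losses, with incoherence assumed for the sample Hessian. It does not apply directly to a robust risk, which need not be differentiable. We know of no proof of the theorem of \citet{li} other than theirs.

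The ingredients of our argument have precedents for a single design matrix. \citet{tropp04} proves exact recovery for basis pursuit by observing that regression on the true support shrinks the $\ell_1$ norm, and \citet{tropp06} studies the noisy problem through the minimizer restricted to that support. \citet[Section~6]{vdg} use the same projection together with optimality conditions. Passing from an optimum on a subspace to a local optimum on the whole space is standard in penalized likelihood \citep{fanli,fanlv}, where the coordinate projection is used. Our error bound on the subspace is the usual basic inequality; see \citet{negahban}. What we add is to make the local comparison along the \emph{population} regression projection, so that one inequality serves the whole ambiguity set.

\section{Preliminaries}

We recall the setting and the assumptions of \citet{li}.

\subsection{Notations}

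We write $[n]=\{1,\dots,n\}$ and $\ip{\bU}{\bV}=\operatorname{Tr}[\bU^\intercal\bV]$. The rows of a matrix are grouped into blocks $\bW_i$, one per node, and $\bW_{\cS}$ denotes the rows indexed by $\cS$. An unmarked matrix norm is always the group norm
\[
\nrm{\bW}\coloneqq\nrm{\bW}_{B,2,1}=\sum_i\nrm{\bW_i}_F .
\]
The norm $\nrm{\bA}_{B,1,\infty}$ is the maximum, over blocks $\bA_i$, of the sum of the absolute values of the entries of $\bA_i$. For distributions on a finite set, $\nrm{\QQ-\PP}_1=\sum_{\bm x}|\QQ(\bm x)-\PP(\bm x)|$.

\subsection{Bayesian Network Skeleton Learning}

Let $(\mathcal G,\PP)$ be a Bayesian network on $n\ge2$ variables with skeleton $\mathcal G_{\mathrm{skel}}$, and let $d\in[n]$ bound the degrees of the skeleton. The variable $X_i$ has $\rho_i+1\ge2$ categories, encoded injectively as $\mathcal E(X_i)\in\{-1,0,1\}^{\rho_i}$. Put $\rmax=\max_i\rho_i$ and $\rn=\sum_i\rho_i$. The state space $\mathcal X$ is the product of the sets of categories.

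Fix a node $r$, with neighbors $\mathbf{Ne}_r$ and non-neighbors $\mathbf{Co}_r$ (excluding $r$). Let $\bm z$ be the concatenation of the $\mathcal E(X_i)$ for $i\ne r$. Its coordinates split into the set $\cS$ belonging to neighbors and the set $\cT$ belonging to non-neighbors. The risk of a weight matrix under a distribution $\QQ$ is
\[
R^{\QQ}(\bW)\coloneqq\tfrac12\,\EE_{\QQ}\nrm{\mathcal E(X_r)-\bW^\intercal\bm z}_2^2 .
\]
Let $\bW^*$ minimize $R^{\PP}$ on the subspace $\cM\coloneqq\{\bW:\bW_{\cT}=\bm0\}$, and define
\[
\bm e\coloneqq\mathcal E(X_r)-{\bW^*}^\intercal\bm z,\qquad
\bH^{\QQ}\coloneqq\EE_{\QQ}[\bm z\bm z^\intercal],\qquad
\bK^{\QQ}\coloneqq\EE_{\QQ}[\bm z\bm e^\intercal].
\]
We drop the superscript when $\QQ=\PP$. The normal equations for $\bW^*$ read $\bK_{\cS}=\bm0$, and expanding the square gives
\begin{equation}\label{eq:expand}
R^{\QQ}(\bW^*+\bU)=R^{\QQ}(\bW^*)-\ip{\bU}{\bK^{\QQ}}+\tfrac12\ip{\bU}{\bH^{\QQ}\bU}.
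\end{equation}
The following are assumed throughout, at every node, with positive constants.

\begin{assumption}[Bounded error]\label{asm:err}
$\nrm{\bm e}_\infty\le\sigma$ on $\mathcal X$, and $\nrm{\EE_{\PP}|\bm e|}_\infty\le\mu$.
\end{assumption}
\begin{assumption}[Minimum weight]\label{asm:min}
$\nrm{\bW_i^*}_F\ge\beta$ for all $i\in\mathbf{Ne}_r$.
\end{assumption}
\begin{assumption}[Positive definiteness]\label{asm:pd}
$\bH_{\cS\cS}\succeq\Lambda\bm I$.
\end{assumption}
\begin{assumption}[Mutual incoherence]\label{asm:inc}
$\bA\coloneqq\bH_{\cT\cS}\bH_{\cS\cS}^{-1}$ satisfies $\nrm{\bA}_{B,1,\infty}\le1-\alpha$, where $\alpha\le1$.
\end{assumption}

We take $\Lambda\le1$. This is automatic once the graph has an edge, because the entries of $\bH$ lie in $[-1,1]$.

\section{Method}

This section defines the estimator and states two lemmas and the recovery theorems. Complete proofs are in Appendix~\ref{app}.

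\subsection{Basic Formulation}

Let $\Pm$ be the empirical distribution of $m$ i.i.d.\ samples from $\PP$. Given a nonempty ambiguity set $\cA$ of distributions on $\mathcal X$, define the finite convex functions
\[
L(\bW)\coloneqq\sup_{\QQ\in\cA}R^{\QQ}(\bW),\qquad
F_\lambda(\bW)\coloneqq L(\bW)+\lambda\nrm{\bW}.
\]
The theorem of \citet{li} involves a norm bound $\bar B>0$ and its optimal Lagrange multiplier $\lambda_B^*>0$. As in their proof, these refer to the problem
\begin{equation}\label{eq:con}
\min_{\nrm{\bW}\le\bar B}L(\bW)=\inf_{\bW}\big\{L(\bW)+\lambda_B^*(\nrm{\bW}-\bar B)\big\},
\end{equation}
where the equality is the definition of an optimal multiplier. Any unconstrained minimizer of $L$ that obeys the norm bound is a solution of this problem. Inserting a solution $\hW$ on the right shows that
\begin{equation}\label{eq:slack}
\nrm{\hW}=\bar B\quad\text{and}\quad \hW\text{ minimizes }F_{\lambda_B^*}.
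\end{equation}
It therefore suffices to study $F_\lambda$. The estimated neighbors are $\hat{\mathbf{Ne}}_r=\{i:\hW_i\ne\bm0\}$, the other nodes $i\neq r$ form $\hat{\mathbf{Co}}_r$, and $\hat{\mathcal G}_{\mathrm{skel}}$ joins each $r$ to $\hat{\mathbf{Ne}}_r$. Our results also hold if $\hat{\mathbf{Ne}}_r$ is defined by the threshold $\nrm{\hW_i}_F>\beta/2$.

Put $\theta\coloneqq\alpha\Lambda/(16d)$. We call $\cA$ \emph{accurate} if, at every node, for all $\QQ\in\cA$ and all weight matrices $\bU,\bV$,
\begin{equation}\label{eq:acc}
|\ip{\bV}{(\bH^{\QQ}-\bH)\bU}|\le\theta\nrm{\bV}\nrm{\bU},\qquad
|\ip{\bV}{\bK^{\QQ}-\bK}|\le\theta\mu\nrm{\bV}.
\end{equation}

\begin{lemma}\label{lem:acc}
Let $\varepsilon_0\ge0$, $\delta\in(0,1]$ and
\begin{equation}\label{eq:m}
m\ge\frac{2^{11}\rmax^2d^2}{\alpha^2\Lambda^2}\max\Big(1,\frac{\sigma^2}{\mu^2}\Big)\Big(\varepsilon_0+\log\frac{4\rn^2}{\delta}\Big).
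\end{equation}
With probability at least $1-\delta$, the set $\{\QQ:\nrm{\QQ-\Pm}_1\le\sqrt{2\varepsilon_0/m}\}$ is accurate.
\end{lemma}

Randomness enters only through this lemma. The next one is deterministic.

\begin{lemma}\label{lem:det}
If $\cA$ is accurate and $\lambda>32\mu\rmax/\alpha$, then $F_\lambda$ has a unique minimizer $\hW$. It belongs to $\cM$ and satisfies $\nrm{\hW-\bW^*}_F<3\lambda\sqrt d/\Lambda$. If moreover $\nrm{\hW}\ge\nrm{\bW^*}$, then $\nrm{\hW-\bW^*}<\mu$.
\end{lemma}

\subsection{Wasserstein DRO}

The distance $W_1(\QQ,\Pm)$ is the least expected cost of a coupling of $\QQ$ and $\Pm$. The cost in the analysis of \citet{li} is $\nrm{\mathcal E(\bm x)-\mathcal E(\bm x')}_1$. We need only that it is at least $1$ for $\bm x\ne\bm x'$, so any $\ell_p$ norm will do.

\begin{theorem}\label{thm:wass}
Let Assumptions~\ref{asm:err}--\ref{asm:inc} hold, let $m$ satisfy \eqref{eq:m}, and let $\cA=\{\QQ:W_1(\QQ,\Pm)\le\varepsilon_0/m\}$. With probability at least $1-\delta$, the following is true simultaneously for all nodes $r$ and all values of $\bar B$, $\lambda_B^*$ and $\lambda$. Suppose that either
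\begin{enumerate}
\item[(I)] $\hW$ solves \eqref{eq:con}, where $\nrm{\bW^*}\le\bar B$ and
\begin{equation}\label{eq:window}
\frac{32\mu\rmax}{\alpha}<\lambda_B^*<\frac{\beta}{(\alpha/(4-2\alpha)+2)\rmax\sqrt{\rn}}\sqrt{\frac\Lambda4};
\end{equation}
\item[(II)] or $\hW$ minimizes $F_\lambda$, where $32\mu\rmax/\alpha<\lambda\le\beta\Lambda/(6\sqrt d)$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] $\hW$ is the only solution of its problem.
\item[(b)] No non-neighbor is selected: $\mathbf{Co}_r\subseteq\hat{\mathbf{Co}}_r$.
\item[(c)] Every neighbor is selected: $\mathbf{Ne}_r\subseteq\hat{\mathbf{Ne}}_r$.
\item[(d)] If (I) or (II) holds at every node, then $\hat{\mathcal G}_{\mathrm{skel}}=\mathcal G_{\mathrm{skel}}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Moving mass between distinct states costs at least $1$, so Lemma~\ref{lem:acc} makes the ball accurate. Lemma~\ref{lem:det} gives (a) and (b). In each case one of its two error bounds is at most $\beta/2$, which gives (c) and (d).
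\end{proof}

Case (I) is Theorem~9 of \citet{li}, whose sample size is
\[
m\ge\frac{C\,(\varepsilon_0+\log(n/\delta)+\log\rn)\,\sigma^2\rmax^4\rn^3}{\min(\mu^2,1)},\qquad C=C(\alpha,\Lambda).
\]
With $C=2^{14}/(\alpha\Lambda)^2$ this implies \eqref{eq:m}. Indeed, changing $X_r$ alone moves a coordinate of $\bm e$ by at least $1$, so $\sigma\ge1/2$ and $\max(1,\sigma^2/\mu^2)\le4\sigma^2/\min(\mu^2,1)$. Also $d\le\rn$ and $\log(4\rn^2/\delta)\le2\log(n/\delta)+2\log\rn$. Their bounded-degree estimate, with $\rmax^7d^3$ in place of $\rmax^4\rn^3$, implies \eqref{eq:m} in the same way.

Case (II) treats the multiplier as a tuning parameter and drops the condition on $\nrm{\bW^*}$. It is the version to use, for the reason given in Section~\ref{sec:ex}. Its interval contains \eqref{eq:window} whenever $\Lambda\rmax^2\rn\ge9d/4$, in particular whenever $n\ge9d/(4\Lambda)$. It always contains \eqref{eq:window} with $\sqrt{\Lambda/4}$ replaced by $\Lambda/4$. The square root comes from a slip in the original proof, where a matrix with eigenvalues at least $\Lambda/4$ is said to have an inverse of norm at most $\sqrt{4/\Lambda}$.

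\subsection{Kullback-Leibler DRO}

Let $D(\QQ\parallel\PP)=\sum_{\bm x}\QQ(\bm x)\log(\QQ(\bm x)/\PP(\bm x))$. Since Lemma~\ref{lem:det} asks nothing about the shape of $\cA$, changing the divergence changes one line of the proof.

\begin{theorem}\label{thm:kl}
Theorem~\ref{thm:wass} holds, with the same constants, for $\cA=\{\QQ:D(\QQ\parallel\Pm)\le\varepsilon_0/m\}$.
\end{theorem}

Case (I) of this statement is Theorem~10 of \citet{li}.

\section{Examples and Remarks}\label{sec:ex}

This section explains why the theorems have two cases. None of it is used in their proofs.

\paragraph{Hypothesis (I) is degenerate.}
Suppose that $\cA$ is accurate and (I) holds. By \eqref{eq:slack} and Lemma~\ref{lem:det}, $\hW\ne\bm0$ and $\nrm{\hW-\bW^*}<\mu$. By \eqref{eq:expand} and the bounds \eqref{eq:entry} and \eqref{eq:noise} below, replacing $\hW$ by $(1-s)\hW$ for small $s>0$ raises every $R^{\QQ}$ by at most $3\mu\rmax s\nrm{\hW}+O(s^2)$, uniformly in $\QQ\in\cA$. It lowers the penalty by $\lambda_B^*s\nrm{\hW}$. Hence $\lambda_B^*\le3\mu\rmax$, contrary to \eqref{eq:window}. So the original statement is true, but under \eqref{eq:m} its hypothesis holds with probability at most $\delta$.

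\paragraph{Hypothesis (II) is not.}
Take any number of independent pairs of signs. In each pair the parent is uniform, and the child copies it except with probability $q$. The assumptions hold with $d=\rmax=\alpha=\Lambda=1$, $\beta=1-2q$, $\sigma=2$ and $\mu=4q$. The interval in (II) is nonempty for $0<q\le10^{-3}$.

\paragraph{Two stronger readings are false.}
Let $X_1,X_3$ be independent Bernoulli$(p)$ variables with $p\le1/2$, let $X_2=\max(X_1,X_3)$, and use the $0/1$ encoding. At nodes $1$ and $3$, both $\bA$ and the nonzero weight equal $1/(2-p)$. At node $2$ both weights equal $1/(1+p)$. The assumptions hold with $\alpha=1/3$, $\beta=1/2$, $\Lambda=p/2$, $\sigma=2$ and $\mu=4p$. Thus \eqref{eq:window} is an interval $(384p,c\sqrt p)$ with an absolute constant $c>0$, and it is nonempty for small $p$. Fix such a $p$ and any $\varepsilon_0$, and let $m\to\infty$. Either ball then shrinks to $\PP$ almost surely.

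First, one cannot keep \eqref{eq:window} for a free tuning parameter $\lambda$. We have $R^{\QQ}(\bW)\ge R^{\QQ}(\bm0)-\QQ(X_r=1)\nrm{\bW}$, and eventually $\QQ(X_r=1)\le3p<\lambda$ throughout $\cA$. The minimizer of $F_\lambda$ is then $\bm0$, and every edge is missed.

Second, one cannot ignore the norm altogether. At node $1$, the convex function $L$ converges locally uniformly to the strictly convex quadratic $R^{\PP}$, and $\EE[X_1\mid X_2,X_3]=X_2-(1-p)X_3$. So the weight that an unconstrained minimizer of $L$ gives to the non-neighbor $X_3$ tends to $-(1-p)$, which exceeds even the threshold $\beta/2$ in magnitude.

\section{Discussion and Conclusion}

We derived robust skeleton recovery from entrywise closeness of second moments and a comparison along one population projection. The argument uses no convexity or compactness of the ambiguity set. It uses $\mu$ only as a positive upper bound on the entries of $\bK$, so the second half of Assumption~\ref{asm:err} can be weakened accordingly.

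Like the original theorem, our results concern exact minimizers and say nothing about the cost of computing the Wasserstein estimator. We have not optimized the constants, and we do not claim that the quadratic dependence on the degree is necessary.

\begin{thebibliography}{13}

\bibitem[Barik and Honorio(2018)]{barik}
A.~Barik and J.~Honorio.
Learning discrete Bayesian networks in polynomial time and sample complexity.
arXiv:1803.04087, 2018. See also \emph{Proc.\ IEEE ISIT}, pages 2486--2491, 2020.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Fan and Li(2001)]{fanli}
J.~Fan and R.~Li.
Variable selection via nonconcave penalized likelihood and its oracle properties.
\emph{J.\ Amer.\ Statist.\ Assoc.}, 96:1348--1360, 2001.

\bibitem[Fan and Lv(2011)]{fanlv}
J.~Fan and J.~Lv.
Nonconcave penalized likelihood with NP-dimensionality.
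\emph{IEEE Trans.\ Inform.\ Theory}, 57:5467--5484, 2011.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J.\ Amer.\ Statist.\ Assoc.}, 58:13--30, 1963.

\bibitem[Lee et~al.(2015)]{lee}
J.~D. Lee, Y.~Sun, and J.~E. Taylor.
On model selection consistency of regularized M-estimators.
\emph{Electron.\ J.\ Statist.}, 9:608--642, 2015.

\bibitem[Li and Ziebart(2023)]{li}
Y.~Li and B.~D. Ziebart.
Distributionally robust skeleton learning of discrete Bayesian networks.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.06117.

\bibitem[Negahban et~al.(2012)]{negahban}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu.
A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers.
\emph{Statist.\ Sci.}, 27:538--557, 2012.

\bibitem[Ravikumar et~al.(2010)]{ravikumar}
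P.~Ravikumar, M.~J. Wainwright, and J.~D. Lafferty.
High-dimensional Ising model selection using $\ell_1$-regularized logistic regression.
\emph{Ann.\ Statist.}, 38:1287--1319, 2010.

\bibitem[Tropp(2004)]{tropp04}
J.~A. Tropp.
Greed is good: Algorithmic results for sparse approximation.
\emph{IEEE Trans.\ Inform.\ Theory}, 50:2231--2242, 2004.

\bibitem[Tropp(2006)]{tropp06}
J.~A. Tropp.
Just relax: Convex programming methods for identifying sparse signals in noise.
\emph{IEEE Trans.\ Inform.\ Theory}, 52:1030--1051, 2006. Corrigendum, 2009.

\bibitem[van~de Geer and B{\"u}hlmann(2009)]{vdg}
S.~A. van~de Geer and P.~B{\"u}hlmann.
On the conditions used to prove oracle results for the Lasso.
\emph{Electron.\ J.\ Statist.}, 3:1360--1392, 2009.

\bibitem[Wainwright(2009)]{wainwright}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
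\emph{IEEE Trans.\ Inform.\ Theory}, 55:2183--2202, 2009.

\end{thebibliography}

\appendix

\section{Technical Proofs}\label{app}

If all entries of a matrix $\bm M$ lie in $[-a,a]$, then each block of size at most $\rmax\times\rmax$ has Frobenius norm at most $a\rmax$. According to the shape of $\bm M$, the Cauchy--Schwarz inequality on each block gives
\begin{equation}\label{eq:entry}
|\ip{\bV}{\bm M}|\le a\rmax\nrm{\bV}\qquad\text{or}\qquad
|\ip{\bV}{\bm M\bU}|\le a\rmax\nrm{\bV}\nrm{\bU}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
Put $\eta=\theta\min(1,\mu/\sigma)/\rmax$, so that \eqref{eq:m} reads $m\eta^2/8\ge\varepsilon_0+\log(4\rn^2/\delta)$. Over all nodes, the entries of $\bm z\bm z^\intercal$ and $\bm z\bm e^\intercal/\sigma$ comprise at most $2\rn^2$ distinct functions $f:\mathcal X\to[-1,1]$. For each of them, the inequality of \citet{hoeffding} states that $|\EE_{\Pm}f-\EE_{\PP}f|>\eta/2$ has probability at most $2e^{-m\eta^2/8}\le\delta/(2\rn^2)$. So with probability at least $1-\delta$, for all these $f$ and all $\QQ$ in the given set,
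\[
|\EE_{\QQ}f-\EE_{\PP}f|\le\nrm{\QQ-\Pm}_1+\eta/2\le\sqrt{2\varepsilon_0/m}+\eta/2\le\eta .
\]
Now \eqref{eq:acc} follows from \eqref{eq:entry} with $a=\eta$ and with $a=\sigma\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We use twice that if $R^{\QQ}(\bW)\ge R^{\QQ}(\bW')+c$ for all $\QQ\in\cA$, then $L(\bW)\ge L(\bW')+c$.

\medskip\noindent\textbf{(i) The minimizer on $\cM$ is close to $\bW^*$.}
Let $\bU\in\cM$ and $\QQ\in\cA$. We have $\nrm{\bU}\le\sqrt d\,\nrm{\bU}_F$ and $\ip{\bU}{\bK}=0$, so Assumption~\ref{asm:pd} and \eqref{eq:acc} give
\[
\ip{\bU}{\bH^{\QQ}\bU}\ge(\Lambda-\theta d)\nrm{\bU}_F^2\ge\tfrac34\Lambda\nrm{\bU}_F^2,
\qquad |\ip{\bU}{\bK^{\QQ}}|\le\theta\mu\nrm{\bU}.
\]
Thus the $R^{\QQ}$ are strongly convex on $\cM$ with a common modulus. Hence $F_\lambda$ is strongly convex on $\cM$ and has a unique minimizer $\hW$ there. For $\bU=\hW-\bW^*$, the inequality $F_\lambda(\hW)\le F_\lambda(\bW^*)$ and \eqref{eq:expand} yield
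\[
\tfrac38\Lambda\nrm{\bU}_F^2\le\theta\mu\nrm{\bU}+\lambda\big(\nrm{\bW^*}-\nrm{\hW}\big).
\]
The right side is at most $(\theta\mu+\lambda)\nrm{\bU}\le\frac{17}{16}\lambda\sqrt d\,\nrm{\bU}_F$, so $\nrm{\bU}_F<3\lambda\sqrt d/\Lambda$. If $\nrm{\hW}\ge\nrm{\bW^*}$, the right side is at most $\theta\mu\nrm{\bU}$, so $\nrm{\bU}\le8d\theta\mu/(3\Lambda)<\mu$.

\medskip\noindent\textbf{(ii) Regression on the neighbors lowers the penalty.}
Listing the rows in $\cS$ first, define for any $\bW$
\[
\Pi\bW\coloneqq\begin{bmatrix}\bW_{\cS}+\bA^\intercal\bW_{\cT}\\ \bm0\end{bmatrix},\qquad
\bV\coloneqq\bW-\Pi\bW=\begin{bmatrix}-\bA^\intercal\bW_{\cT}\\ \bW_{\cT}\end{bmatrix},\qquad
t\coloneqq\nrm{\bW_{\cT}}.
\]
The definition of $\bA$ gives $(\bH\bV)_{\cS}=\bm0$. Each row $\bW_{a\cdot}$ has norm at most that of its block, so Assumption~\ref{asm:inc} gives
$\nrm{\bA^\intercal\bW_{\cT}}\le\sum_{a\in\cT}\sum_{b\in\cS}|A_{ab}|\,\nrm{\bW_{a\cdot}}_2\le(1-\alpha)t$. Therefore
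\begin{equation}\label{eq:pen}
\nrm{\Pi\bW}\le\nrm{\bW}-\alpha t,\qquad\nrm{\bV}\le2t .
\end{equation}

\medskip\noindent\textbf{(iii) Near $\hW$, the added risk is at most half of the saving.}
The entries of $\bK$ lie in $[-\mu,\mu]$ by Assumption~\ref{asm:err}. Hence \eqref{eq:entry} and \eqref{eq:acc} give, for every $\QQ\in\cA$ and every matrix $\bV$,
\begin{equation}\label{eq:noise}
|\ip{\bV}{\bK^{\QQ}}|\le2\mu\rmax\nrm{\bV}\le\tfrac1{16}\alpha\lambda\nrm{\bV}.
\end{equation}
Now put $\bU=\Pi\bW-\bW^*\in\cM$. Since $\Pi\hW=\hW$, step (i) shows that $\nrm{\bU}<3\lambda d/\Lambda$, that is, $\theta\nrm{\bU}<\frac3{16}\alpha\lambda$, for all $\bW$ in a neighborhood of $\hW$. Moreover $\ip{\bV}{\bH\bU}=0$, because $(\bH\bV)_{\cS}=\bm0$. For such $\bW$ and every $\QQ\in\cA$, we obtain from \eqref{eq:expand}, \eqref{eq:acc}, \eqref{eq:noise} and $\bH^{\QQ}\succeq0$ that
\begin{align*}
R^{\QQ}(\bW)-R^{\QQ}(\Pi\bW)
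&=\ip{\bV}{(\bH^{\QQ}-\bH)\bU}-\ip{\bV}{\bK^{\QQ}}+\tfrac12\ip{\bV}{\bH^{\QQ}\bV}\\
&\ge-\tfrac14\alpha\lambda\nrm{\bV}.
\end{align*}
Together with \eqref{eq:pen}, this gives
\[
F_\lambda(\bW)\ \ge\ F_\lambda(\Pi\bW)+\tfrac12\alpha\lambda t\ \ge\ F_\lambda(\hW).
\]
The last inequality is strict unless $t=0$ and $\Pi\bW=\hW$, that is, unless $\bW=\hW$. So $\hW$ is a strict local minimizer of the convex function $F_\lambda$, and therefore its unique global minimizer.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:wass} and~\ref{thm:kl}]
Let $\varepsilon=\varepsilon_0/m$, which is at most $1/2$ by \eqref{eq:m}. If $W_1(\QQ,\Pm)\le\varepsilon$, the two states in an optimal coupling differ with probability at most $\varepsilon$, so $\nrm{\QQ-\Pm}_1\le2\varepsilon\le\sqrt{2\varepsilon}$. If $D(\QQ\parallel\Pm)\le\varepsilon$, the same bound follows from Pinsker's inequality $\nrm{\QQ-\Pm}_1^2\le2D(\QQ\parallel\Pm)$ \citep[Lemma~11.6.1]{cover}. By Lemma~\ref{lem:acc}, either ball is accurate with probability at least $1-\delta$. This event does not depend on $r$, $\bar B$, $\lambda_B^*$ or $\lambda$, and we work on it.

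In case (I), put $\lambda=\lambda_B^*$. By \eqref{eq:slack}, every solution minimizes $F_\lambda$ and has norm $\bar B\ge\nrm{\bW^*}$. So in both cases Lemma~\ref{lem:det} gives (a) and (b). It also gives $\nrm{\hW_i-\bW^*_i}_F<\beta/2$ for all $i$. In case (I) this is because \eqref{eq:window} implies $32\mu<\beta/4$, and in case (II) because $3\lambda\sqrt d/\Lambda\le\beta/2$. By Assumption~\ref{asm:min}, $\nrm{\hW_i}_F>\beta/2$ for every neighbor $i$, which is (c). Finally, (b) and (c) at every node give (d).
\end{proof}

\end{document}
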